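\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,amsthm,algorithm,algorithmic,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\bA}{\bm A}
\newcommand{\bI}{\bm I}
\newcommand{\bL}{\bm L}
\newcommand{\bh}{\bm h}
\newcommand{\bu}{\bm u}
\newcommand{\bw}{\bm w}
\newcommand{\bff}{\bm f}
\newcommand{\bphi}{\bm\phi}
\newcommand{\bxi}{\bm\xi}
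\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Single-Sensor Topology Identification of Non-Gaussian Diffusion Networks in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all nodes of a diffusion network are sampled, even intermittently, second moments determine the graph, and non-Gaussian forcing serves only to improve statistical efficiency. We show that when almost all nodes are never sampled, it changes the complexity of the problem. Consider a stable leaky diffusion on an arbitrary $N$-node graph of maximum degree $\Delta$ in which every node is within distance $D$ of a sensor. The edge weights are slightly perturbed at random, and the residuals are i.i.d.\ with any unknown sub-Gaussian law that is not Gaussian. First, we recover the entire weighted graph, including the number of hidden nodes and all edges among them, from one noisy and intermittent record. The record length and the running time are $\exp(O(D^5\Delta^6\log^2N))$. In particular, one sensor identifies any bounded-degree network of logarithmic diameter in quasi-polynomial time. Second, with one sensor, exponential dependence on $D$ is necessary on every graph, and a record of length $\exp(\Omega(\log^2N))$ is necessary on random cubic graphs. Third, with Gaussian residuals the same cubic graphs require length $\exp(\Omega(\sqrt{N\log N}))$. The proof combines an exponentially weighted cumulant tensor, which has one rank-one term per node, with a multiscale interpolation argument that separates each node from the others using the weights along a single shortest path.
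\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} river basins, infrastructure systems, and neural circuits, instruments usually reach a small part of the network. Each instrument nevertheless records the whole system, because a disturbance at any node eventually diffuses to it. The record is a superposition of $N$ filtered noise sequences, none of which is seen by itself. We ask whether the graph can be read from such a record, and how long the record must be.

Peng, Tang, Yang, and Shen~\cite{peng} recently studied what the shape of the residual law contributes to topology identification in a leaky-diffusion model. They require every pair of nodes to be sampled together with positive probability. Under that condition, covariances identify the graph, and a diffusion score for the residual lowers the asymptotic variance. They conclude that the benefit of the score is efficiency rather than identification. We keep their dynamics and their masked, noisy measurements, and we remove the coverage condition.

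Earlier work approaches this setting from three directions. First, \emph{topology inference with hidden nodes} recovers the subgraph on the observed nodes~\cite{matta,santos}, or the whole graph under structural restrictions such as a radial topology~\cite{talukdar} or a few hidden leaders~\cite{tyloo}. Gill and Li~\cite{gill} describe the ambiguities caused by partial measurement. Anandkumar, Hassidim, and Kelner~\cite{ahk} reconstruct sparse random graphs from path delays between sublinearly many participants, and show that roughly $\sqrt N$ participants are necessary in their model. Second, \emph{higher-order statistics} identify linear systems that covariances cannot. Cumulant slices yield the impulse response of a single channel~\cite{giannakis,fonollosa}, and tensor methods treat underdetermined systems with finite impulse responses~\cite{domanov,vaneeghem}. Geiger \emph{et al.}~\cite{geiger} identify the observed block of a non-Gaussian vector autoregression when hidden components do not outnumber observed ones. Third, \emph{smoothed analysis}~\cite{spielman} gives stable algorithms for overcomplete tensor decomposition, independent component analysis, and hidden Markov models~\cite{bcmv,gvx,bcpv}. These guarantees perturb each component vector independently. Tools for some dependent perturbations are developed in~\cite{bhaskara}.

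To our knowledge, no earlier result bounds the cost of recovering an arbitrary graph with cycles from a single passive sensor. Methods that need a well-conditioned observability matrix, such as~\cite{bakshi}, cannot be efficient here, since that matrix is exponentially ill conditioned in $N$. We show that the cost is governed by the distance to the sensors, which can be as small as $O(\log N)$.

\subsection{Contributions and Organization}

\begin{itemize}
\item \textbf{Recovery of the whole network.} Theorem~\ref{thm:main} recovers every node, edge, and weight, for every topology and every sensor placement. No emulator, training network, or known input is used.

\item \textbf{Separation of the nodes.} Theorem~\ref{thm:tensor} turns the stationary record into a tensor with exactly $N$ components. Theorem~\ref{thm:lift} shows that they are robustly independent, although a bounded-degree graph has only a constant number of random weights per node.

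\item \textbf{Lower bounds.} Theorem~\ref{thm:lower} shows that quasi-polynomial cost is unavoidable. It also shows that on random cubic graphs, Gaussian forcing raises the cost from $\exp(D^{O(1)})$ to $\exp(e^{\Omega(D)})$.
\end{itemize}

Section~\ref{sec:model} states the model and the main theorem. Sections~\ref{sec:tensor} and~\ref{sec:ident} develop its two ingredients, Section~\ref{sec:algo} gives the estimator, and Section~\ref{sec:lower} gives the lower bounds. The longer proofs are in the appendices.

\emph{Notation.} We write $\norm{\cdot}$ for Euclidean and spectral norms, $\sigma_{\min}$ for the least singular value, $\dist$ for hop distance, $\cum$ for a joint cumulant, and $\TV$ for total variation distance. The $\ell^1$ norm of a polynomial is that of its coefficients. Running times count arithmetic operations.

\section{Model and Problem Statement}
\label{sec:model}

\subsection{Graph and Dynamics}

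Let $\calG$ be a fixed, unknown, undirected graph with $N$ nodes, edge set $\calE$, and maximum degree at most $\Delta\ge2$. Let $\calO$ be the set of sensor nodes. The \emph{depth} of node $j$ is $d_j=\dist(j,\calO)$, and $D\ge1$ is an upper bound on all depths. With $\bL(\bw)$ the weighted Laplacian, the state is the stationary solution of
\begin{equation}
\bm x_{t+1}=\bA\bm x_t+\bm r_{t+1},\qquad \bA=\beta\bI-\bL(\bw).
\label{eq:model}
\end{equation}
This is the state equation of~\cite{peng}, with the diffusion step absorbed into $\bw$. One parameter $\Lambda\ge\max\{10,N,D,\Delta\}$ controls all numerical scales. Typically $\Lambda=N^{O(1)}$.

\begin{assumption}
\label{ass:w}
The weights $(w_e)_{e\in\calE}$ are independent and have densities bounded by $\Lambda$. Almost surely $w_e\ge1/\Lambda$ and $\norm{\bA}\le\bar a$, for a constant $\bar a<1$. Also $\beta\ge1/\Lambda$.
\end{assumption}

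For example, an adversary may choose the graph, the sensors, and admissible nominal weights, after which each weight is perturbed uniformly in an interval of length $N^{-10}$. The topology is not perturbed.

\subsection{Residual Law}

\begin{assumption}
\label{ass:r}
The residuals $r_{t,j}$ are i.i.d.\ over nodes and times and independent of $\bw$. Their law $\rho$ is centered and sub-Gaussian, and it is neither Gaussian nor a point mass.
\end{assumption}

Any nonconstant centered bounded variable plus independent Gaussian noise qualifies. This includes the bimodal and switching-forcing laws of~\cite{peng}, smoothed at any diffusion noise level. Let $c_m$ be the $m$th cumulant of $\rho$. The next lemma is a quantitative variant of Marcinkiewicz's theorem~\cite{marcinkiewicz}.

\begin{lemma}
\label{lem:cum}
There is $M<\infty$ such that $c_2\ge1/M$, $\E e^{\lambda r_{t,j}}\le e^{M\lambda^2}$ for all real $\lambda$, and every interval $[m_0,m_0+M]$ with $m_0\ge4$ contains an even $m$ with $|c_m|\ge1$. [See Appendix~\ref{app:aux}.]
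\end{lemma}

From now on, $C,C_1,C_2,\ldots$ denote constants that depend only on $\bar a$ and $M$. The value of $C$ may change between occurrences.

\subsection{Observation Model}

For $s\in\calO$ and $1\le t\le T$ we observe
\begin{equation}
y_{t,s}=\mu_{t,s}z_{t,s},\qquad z_{t,s}=x_{t,s}+v_{t,s}.
\label{eq:obs}
\end{equation}
The masks $\mu_{t,s}$ are Bernoulli$(p)$ with $p\ge1/\Lambda$, and the $v_{t,s}$ are $\mathcal N(0,\sigma_v^2)$ with $\sigma_v\le\Lambda$. These variables are independent of one another and of $(\bw,\bm r)$. Nodes outside $\calO$ are never observed, so their labels cannot be recovered.

\subsection{Main Result}

\begin{theorem}[Recovery of the whole network]
\label{thm:main}
Let Assumptions~\ref{ass:w} and~\ref{ass:r} hold. Algorithm~\ref{alg:main} is given $(D,\Delta,\Lambda,\bar a,M,p,\sigma_v)$, but not $N$, $\beta$, or $\rho$. It uses a record length and a running time of at most
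\begin{equation}
\exp\big(C\,D^5\Delta^6\log^2\Lambda\big).
\label{eq:T}
\end{equation}
With probability at least $1-1/\Lambda$ over the weights, the data, and its own randomness, it returns a weighted graph that is isomorphic to $\calG$ by a map fixing the sensors, with every weight correct to within $1/\Lambda$.
\end{theorem}

\begin{corollary}[One sensor]
\label{cor:one}
Let $\Lambda=N^{O(1)}$, and let $\calG$ have bounded degree and diameter $O(\log N)$. A single sensor at any node identifies the weighted network with record length and running time $\exp(O(\log^7N))$. The cost remains quasi-polynomial if the degree and the diameter are polylogarithmic.
\end{corollary}

\subsection{Challenges and Main Insight}

\emph{(D1) Unknown emission times.} A stationary record mixes disturbances from all past times. An ordinary cumulant tensor therefore has infinitely many components, one for each node and emission time. We merge the components of each node by exponentially weighted sums over time lags.

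\emph{(D2) Extreme overcompleteness.} In Corollary~\ref{cor:one}, $N$ impulse responses must be separated in a window of length $O(\log N)$, and they all depend on the same weights. We use the finite speed of propagation. The first $K$ samples after a node's disturbance arrives can be moved in all $K$ directions by varying the last $K$ edges of its shortest path. Among nodes that are no deeper, this changes the corresponding samples only within distance $3K$.

\emph{(D3) Ill conditioning.} With one sensor, some unit initial state produces zero output for $N-1$ steps. The observability Gramian thus has an eigenvalue below $\bar a^{2N-2}/(1-\bar a^2)$. We never invert it. Each column of $\bA$ is sparse, so only sets of at most $2\Delta+2$ responses need to be well conditioned.

\section{A Cumulant Tensor with One Term per Node}
\label{sec:tensor}

Let $h_{sj}(k)=[\bA^k]_{sj}$ for $k\ge0$ and $h_{sj}(k)=0$ for $k<0$, and put $\bh_j(k)=(h_{sj}(k))_{s\in\calO}$. The entry $h_{sj}(k)$ is a sum over walks of length $k$ from $s$ to $j$, where a walk may pause at a node. It vanishes for $k<\dist(s,j)$. At $k=\dist(s,j)$ only shortest paths contribute, so
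\begin{equation}
h_{sj}(\dist(s,j))\ge\Lambda^{-\dist(s,j)}.
\label{eq:first}
\end{equation}
Also $\norm{\bh_j(k)}\le\bar a^k$. Fix
\begin{equation*}
W=(2\Delta+2)D+1,\quad \ell=4D\Delta^6,\quad H=D^4\Delta^6\log\Lambda,
\end{equation*}
and define
\begin{align*}
\bu_j(t)&=(\bh_j(t),\ldots,\bh_j(t+W)),\\
\bff_j(t)&=\bh_j(t)\otimes\bu_j(t)^{\otimes(\ell-1)}.
\end{align*}
The vector $\bff_j(t)$ has at most $e^{CH}$ entries, each of modulus at most one, and it vanishes for $t<d_j$. Its entries are indexed by tuples $((s_1,k_1),\ldots,(s_\ell,k_\ell))$ of sensors and lags, with $k_1=0$. Our first target is the \emph{aligned response}
\begin{equation}
\bar\bu_j=\bu_j(d_j)/\nu_j,\qquad \nu_j=\bm1^\top\bh_j(d_j)\in[\Lambda^{-D},\Lambda].
\label{eq:aligned}
\end{equation}

Let $g\ge2$ be even and let $m=g+3\ell$. At offset $t$, an index tuple selects the $\ell$ samples $z_{t+k_i,s_i}$. Define a three-way tensor $\calC(t_1,t_2,t_3)$ as follows. Given three tuples, take the joint cumulant of order $m$ of the $3\ell$ samples that they select at offsets $t_1,t_2,t_3$, together with $g$ copies of $z_{0,s}$. Then sum over $s\in\calO$. For $0<\zeta\le1/2$, put
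\begin{equation}
\calT_n=\sum_{|t_1|,|t_2|,|t_3|\le n}\zeta^{t_1+t_2+t_3}\,\calC(t_1,t_2,t_3).
\label{eq:Tn}
\end{equation}

\begin{theorem}[One term per node]
\label{thm:tensor}
Suppose $\bar a^g\le\zeta^4$. Then $\calT_n$ differs entrywise by at most $32N|c_m|\zeta^n$ from
\begin{equation}
\calT=c_m\sum_{j=1}^N\omega_j\,\bphi_j^{\otimes3},\qquad
\bphi_j=\sum_{i\ge0}\zeta^i\bff_j(d_j+i),
\label{eq:cp}
\end{equation}
where $\Lambda^{-Dg}\le\omega_j\le2$. Moreover, $\norm{\bphi_j-\bff_j(d_j)}_\infty\le2\zeta$.
\end{theorem}

\begin{proof}
We have $x_{t,s}=\sum_j\sum_{\tau\in\mathbb Z}h_{sj}(t+\tau)r_{-\tau,j}$. Cumulants are multilinear and additive over independent summands, and Gaussian noise has no cumulants of order above two. With $G_j(\tau)=\sum_{s\in\calO}h_{sj}(\tau)^g$, this gives
\[
\calC(t_1,t_2,t_3)=c_m\sum_j\sum_{\tau\ge d_j}G_j(\tau)\bigotimes_{i=1}^3\bff_j(t_i+\tau).
\]
Substitute $q_i=t_i+\tau$. Only $q_i\ge d_j$ contribute. Since $0\le G_j(\tau)\le\bar a^{g\tau}\le\zeta^{4\tau}$, the weighted term indexed by $(j,\tau,q_1,q_2,q_3)$ has entries of modulus at most $|c_m|\zeta^{\tau+q_1+q_2+q_3}$. The sum over all offsets therefore converges absolutely. It factors as~\eqref{eq:cp}, with
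\[
\omega_j=\sum_{\tau\ge d_j}G_j(\tau)\zeta^{-3(\tau-d_j)}\le2 .
\]
The term $\tau=d_j$ and~\eqref{eq:first} give the lower bound on $\omega_j$. In a term omitted from~\eqref{eq:Tn}, one of $\tau,q_1,q_2,q_3$ exceeds $n$. Such terms total at most $4\cdot2^3|c_m|\zeta^n$ per node. The last claim follows by summing a geometric series.
\end{proof}

\begin{remark}
The weight $\zeta^t$ favors the first arrival from each node. The $g$ repeated samples suppress old emissions fast enough to make the weighted sum converge. Different nodes may have very different coefficients $\omega_j$. This causes no bias, because the correction $\bphi_j-\bff_j(d_j)$ stays inside the rank-one term of node $j$. Linear combinations of cumulant slices were used for a single channel in~\cite{fonollosa}.
\end{remark}

\section{Robust Identifiability}
\label{sec:ident}

\subsection{Separating the Nodes}

Fix a sensor $s$. For a node $l$ with $\delta=\dist(s,l)\le D$, define its \emph{profile} $\bxi(l)\in[-\Lambda^D,\Lambda^D]^D$ by
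\[
\xi_i(l)=h_{sl}(\delta+i)/h_{sl}(\delta),\qquad 1\le i\le D.
\]

\begin{lemma}[Multiscale interpolation]
\label{lem:iso}
With probability at least $1-\Lambda^{-2}$ over $\bw$, the following holds for every node $j$, with profiles taken at a fixed nearest sensor $s$ of $j$. There is a polynomial $P_j$ of degree less than $\ell$ and $\ell^1$ norm at most one such that
\[
|P_j(\bxi(j))|\ge\Lambda^{-CD^3\Delta^6},
\]
and $P_j(\bxi(l))=0$ for all $l\ne j$ with $\dist(s,l)\le d_j$. [See Appendix~\ref{app:iso}.]
\end{lemma}

The polynomial has one factor for each dyadic shell around $j$. A shell of radius about $K$ has $\Delta^{O(K)}$ nodes, so a polynomial of degree $K\Delta^{O(1)}$ in $K$ variables can vanish on all of it. That polynomial does not depend on the last $K$ weights on the path to $j$, and those weights keep $\bxi(j)$ away from its zero set.

\begin{theorem}[Independence of the lifted responses]
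\label{thm:lift}
On the event of Lemma~\ref{lem:iso}, the matrix $\bm F=[\bff_1(d_1),\ldots,\bff_N(d_N)]$ satisfies $\sigma_{\min}(\bm F)\ge e^{-C_1H}$. Moreover, $\norm{\bar\bu_j-\bar\bu_l}_\infty\ge e^{-C_1H}$ for all $j\ne l$.
\end{theorem}

\begin{proof}
Fix $j$ and its nearest sensor $s$, and write $a_k=h_{sl}(d_l+k)$ for any node $l$. The expression
\[
\Psi_{jl}=a_0^{\ell}\,P_j(a_1/a_0,\ldots,a_D/a_0)
\]
is a form of degree $\ell$ divisible by $a_0$. It therefore equals $\bm p_j^\top\bff_l(d_l)$ for a vector $\bm p_j$ with $\norm{\bm p_j}_1\le1$.

Let $l\ne j$ and $d_l\le d_j$. If $\dist(s,l)>d_l$, then $a_0=0$. Otherwise the arguments of $P_j$ are $\bxi(l)$. In both cases $\Psi_{jl}=0$. By~\eqref{eq:first} and Lemma~\ref{lem:iso}, $|\Psi_{jj}|\ge\psi:=\Lambda^{-CD^3\Delta^6}$, and all entries of $\bm\Psi$ have modulus at most one.

Thus $\bm\Psi$ is its diagonal part times $\bI+\bm X$, where $\norm{\bm X}\le N/\psi$ and $X_{jl}\ne0$ only if $d_l>d_j$. Since $\bm X^{D+1}=\bm0$, we get $\norm{\bm\Psi^{-1}}\le(D+1)(N/\psi)^{D+1}$. Hence $\sigma_{\min}(\bm F)\ge(\sqrt N\norm{\bm\Psi^{-1}})^{-1}\ge e^{-CH}$.

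It follows that the vectors $\bff_j(d_j)/\nu_j^\ell$ are $e^{-CH}$-separated. Their entries are monomials of degree $\ell$ in $\bar\bu_j$, whose entries are bounded by $\Lambda^D$. This monomial map is $e^{CH}$-Lipschitz on that range, which proves the second claim.
\end{proof}

\subsection{From Responses to Edges}

Aligned responses reveal neither the depths nor the gains $\nu_j$. We obtain the graph from the recursion
\begin{equation}
\bh_j(k+1)=\sum_lA_{lj}\bh_l(k),\qquad k\ge0,
\label{eq:rec}
\end{equation}
working outward from the sensors. For $0\le i\le D$, define
\begin{align*}
\bm b_l^{(i)}&=\nu_l^{-1}\big(\bh_l(k+(d_l-i-1)_+)\big)_{0\le k<W},\\
\bm t_j&=\nu_j^{-1}\big(\bh_j(k+1)\big)_{0\le k<W}.
\end{align*}
The vector $\bm b_l^{(i)}$ is $\bar\bu_l$ delayed by $\min\{d_l,i+1\}$, padded with zeros, and truncated. Likewise, $\bm t_j$ is $\bar\bu_j$ delayed by $d_j-1$. Once the nodes of each depth up to $i$ are known, we can form every $\bm b_l^{(i)}$, and also $\bm t_j$ for $d_j=i$. The neighbors of such a node $j$ have depth at most $i+1$, so~\eqref{eq:rec} becomes
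\begin{equation}
\bm t_j=\sum_l\alpha_{lj}\bm b_l^{(i)},\qquad \alpha_{lj}=A_{lj}\nu_l/\nu_j .
\label{eq:sparse}
\end{equation}
This sum has at most $\Delta+1$ nonzero terms. On an edge, symmetry gives $w_{lj}=(\alpha_{lj}\alpha_{jl})^{1/2}$. The next result shows that the sparse representation is unique and stable.

\begin{proposition}
\label{prop:sparse}
With probability at least $1-\Lambda^{-2}$ over $\bw$, for every $0\le i\le D$ and every nonempty set $U$ of at most $2\Delta+2$ nodes,
\[
\sigma_{\min}\big([\bm b^{(i)}_l]_{l\in U}\big)\ge\Lambda^{-CD\Delta^3}.
\]
[See Appendix~\ref{app:sparse}.]
\end{proposition}

To start, we must recognize the responses of the sensors themselves. The autocovariance of the state on $\calO$ is $\bm R(k)=c_2[\bA^k(\bI-\bA^2)^{-1}]_{\calO\calO}$. Therefore
\begin{equation}
\bm R(k)-\bm R(k+2)=c_2[\bA^k]_{\calO\calO}.
\label{eq:cov}
\end{equation}
The case $k=0$ gives $c_2$, and the cases $0\le k\le W$ then give $\bar\bu_s$ for every $s\in\calO$.

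\section{The Estimator}
\label{sec:algo}

Algorithm~\ref{alg:main} combines these steps. It uses the following \emph{readout} of a tensor whose indices are sensor--lag pairs. Sum every index except the last over the pairs of lag zero. Then divide the resulting vector by the sum of its lag-zero entries. The readout of any nonzero multiple of $\bff_j(d_j)^{\otimes3}$ is exactly $\bar\bu_j$. Appendix~\ref{app:main} fixes the constants $C_3,C_4$ and proves Theorem~\ref{thm:main}.

\begin{algorithm}[t]
\caption{Topology identification from first arrivals}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\zeta=e^{-C_3H}$, $m_0=3\ell+\lceil4\log\zeta/\log\bar a\rceil$, and $n=\lceil C_4D\log\Lambda\rceil$.
\STATE Estimate all joint cumulants of order at most $m_0+M$ of $(z_{t,s})$, $-n\le t\le n+W+2$, as in Lemma~\ref{lem:sample}.
\STATE Fix a sensor $s$. Choose the even $m\in[m_0,m_0+M]$ for which the estimated $m$th cumulant of $z_{0,s}$ has the largest modulus. Set $g=m-3\ell$ and estimate $\calT_n$.
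\STATE Obtain $N$ by thresholding the singular values of its matrix unfolding. Decompose it into $N$ rank-one terms (Lemma~\ref{lem:jennrich}), and take their readouts as estimates of the $\bar\bu_j$.
\STATE Estimate $\bar\bu_s$, $s\in\calO$, from~\eqref{eq:cov}. Give the nearest readout the label $s$ and depth zero.
\FOR{$i=0,\ldots,D$ and each node $j$ of depth $i$}
\STATE Solve~\eqref{eq:sparse} by least squares over all supports of size at most $\Delta+1$, obtaining $(\widehat\alpha_{lj})_l$.
\STATE Declare $l\ne j$ a neighbor of $j$ if $\widehat\alpha_{lj}>\frac12\Lambda^{-D-2}$. Give depth $i+1$ to each neighbor that has no depth yet.
\ENDFOR
\STATE \textbf{Output:} these edges, with $\widehat w_{lj}=(\widehat\alpha_{lj}\widehat\alpha_{jl})^{1/2}$.
\end{algorithmic}
\end{algorithm}

\section{Lower Bounds and the Value of Non-Gaussianity}
\label{sec:lower}

The following bounds apply to all estimators, with no limit on computation. They hold even if $N$, $\beta$, and $\rho$ are known and $p=1$.

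\begin{theorem}
\label{thm:lower}
Let there be one sensor. Fix $\sigma_v>0$, $\bar a<1$, and a centered sub-Gaussian law $\rho$ for the i.i.d.\ residuals. There is $c>0$, depending only on these, for which the following hold.

\emph{(a) Every graph.} Let Assumption~\ref{ass:w} hold, let the weight densities be at most $\varphi$, and let some node have depth exactly $D$. If $T\le c\,\bar a^{-2D}$, no estimator recovers the graph, with all weights correct to within $1/(8\varphi|\calE|)$, with probability above $1/2$.

In (b) and (c), $\calG$ is a uniformly random cubic graph on $N$ nodes, the sensor is node $1$, and the weights are arbitrary subject to $\norm{\bA}\le\bar a$.

\emph{(b) Every residual law.} If $T\le\exp(c\log^2N)$, the probability of returning a graph isomorphic to $\calG$ tends to zero as $N\to\infty$.

\emph{(c) Gaussian residuals.} If $\rho$ is Gaussian, the same conclusion holds for $T\le\exp(c\sqrt{N\log N})$.
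[See Appendix~\ref{app:lower}.]
\end{theorem}

\begin{remark}
With one sensor and bounded degree, $\log N=O(D)$. For $\Lambda=N^{O(1)}$, Theorems~\ref{thm:main} and~\ref{thm:lower}(a) thus place the logarithm of the optimal record length between $\Omega(D)$ and $O(D^7)$ on every graph, at the accuracy of part (a).
\end{remark}

\begin{remark}
A random cubic graph has diameter $O(\log N)$ with probability tending to one~\cite{bollobas}. Take $\beta=0.9$ and independent weights uniform on $[0.05,0.15]$. Every law in Assumption~\ref{ass:r} then permits recovery with $T=\exp(O(\log^7N))$. The Gaussian law of the same variance produces identical covariances, but requires $T=\exp(\Omega(\sqrt{N\log N}))$.
\end{remark}

\section{Limitations}

Four limitations should be noted. First, the bounds are not tight: for random cubic graphs, we locate $\log T$ only between the orders $\log^2N$ and $\log^7N$. Second, the estimator uses cumulants of very high order. It establishes a complexity bound and is not proposed for practical record lengths, and we report no experiments. Third, the residuals must be i.i.d.\ and light-tailed, which is narrower than the state-dependent class allowed in~\cite{peng}. Fourth, the weights must be perturbed. The theorem does not cover exactly equal weights, and it is uninformative for graphs with polynomially large hubs.

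\section{Conclusion}

Under independent non-Gaussian forcing, a passive record at one node determines a whole diffusion network with perturbed weights. For bounded degree, the logarithm of the required record length is polynomially related to the distance from the sensor to the farthest node. On random cubic graphs, Gaussian forcing makes that logarithm exponential in the same distance. Thus the residual shape, which improves efficiency under full coverage, can decide whether quasi-polynomial identification is possible when coverage fails.

\appendices

\section{Auxiliary Lemmas}
\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:cum}]
Only the last property needs proof. The function $\chi(z)=\E e^{zr}$ is entire of order at most two. If it had no zeros, Hadamard's theorem would make it the exponential of a polynomial of degree at most two, contrary to Assumption~\ref{ass:r}. Let $z_1,\ldots,z_k$ be the distinct zeros of $\chi(z)\chi(-z)$ of least modulus $R$, with multiplicities $n_i$.

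In the logarithmic derivative of $\chi(z)\chi(-z)$, the coefficient of $z^{m-1}$ is $2c_m/(m-1)!$ for even $m$ and zero for odd $m$. Subtracting the nearest poles shows that it also equals $-\sum_in_iz_i^{-m}+O(R_1^{-m})$ for some $R_1>R$. Any $k$ consecutive values of $\sum_in_i(R/z_i)^m$ are the image, under a fixed invertible Vandermonde matrix, of a vector of norm at least one. So one of them has modulus at least a fixed $\epsilon>0$. For large $m$, such an index must be even, and $|c_m|\ge\epsilon(m-1)!R^{-m}/4\ge1$. Enlarging $M$ covers small $m_0$.
\end{proof}

Part (a) of the next lemma adapts the Schwartz--Zippel induction~\cite{schwartz}. Part (b) is a standard estimate of Remez type.

\begin{lemma}[Small values of polynomials]
\label{lem:small}
Let $0<\theta\le1/2$.

(a) Let $P$ be a nonzero homogeneous polynomial of degree at most $q$ in $(\beta,\bw)$ with integer coefficients. Under Assumption~\ref{ass:w}, $\Prob(|P|<(\theta/\Lambda)^q)\le2q\Lambda\theta$.

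(b) Let $P$ have degree at most $q$ in each of $K$ variables, and let its largest coefficient have modulus one. If $\bm y$ is uniform on $[-R,R]^K$ with $R\ge1$, then $\Prob(|P(\bm y)|<(\theta/2)^{qK})\le2qK\theta$.
\end{lemma}

\begin{proof}
(a) As a polynomial in $\bw$, each nonzero coefficient of $P$ is an integer times a power of $\beta$, so it has modulus at least $\Lambda^{-q}$. Let $P$ have degree $q_1$ in $w_1$, with leading coefficient $P_1(w_2,\ldots)$. Given the other weights, and provided $P_1\ne0$, the variable $w_1$ lies within $\theta$ of a root with probability at most $2q_1\Lambda\theta$. Otherwise $|P|\ge\theta^{q_1}|P_1|$. Repeat with $P_1$. The degrees that occur are the exponents of one monomial of $P$, so their sum is at most $q$.

(b) In one variable, write $P(y)=a\prod_i(y-z_i)$. Every coefficient has modulus at most $2^q|a|\prod_i\max\{1,|z_i|\}$. The ratio $|y-z_i|/\max\{1,|z_i|\}$ is at least $1/2$ if $|z_i|\ge2R$. Otherwise it is below $\theta$ with probability at most $2\theta$. So, except with probability $2q\theta$, $|P(y)|$ is at least $(\theta/2)^q$ times the largest coefficient. For $K$ variables, substitute them one at a time, applying this bound to a univariate coefficient polynomial that contains the current largest coefficient.
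\end{proof}

The next fact is known from the study of weighted consensus~\cite{goldin}. We include a proof.

\begin{lemma}[Observable trees]
\label{lem:tree}
A tree with $q$ nodes and root $s$ has positive weights for which $\bm x\mapsto([\bL^k\bm x]_s)_{0\le k<q}$ is injective.
\end{lemma}

\begin{proof}
By the Vandermonde determinant, it suffices that $\bL$ have simple eigenvalues and no eigenvector vanishing at $s$. This holds for $q=1$. Given such a tree, attach a leaf with a small weight $t>0$. The old nonzero eigenvalues stay simple, and their eigenvectors stay nonzero at $s$. Two eigenvalues remain near zero. One is the simple eigenvalue $0$, with eigenvector $\bm1$. As $t\to0$, the unit eigenvector of the other tends, up to sign, to a vector that is constant on the old tree and orthogonal to $\bm1$. That vector is nonzero at $s$.
\end{proof}

\begin{lemma}[Cumulants from masked data]
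\label{lem:sample}
Fix admissible weights and integers $m,b\ge2$, and put $Q=(\Lambda mb)^{Cm}$ with $C$ large enough. If $T\ge Q^2$, then with probability at least $1-\Lambda^{-2}$ all joint cumulants of order at most $m$ of $(z_{t,s})$ in a window of $b$ times can be estimated to within $Q/\sqrt T$, in time $QT$.
\end{lemma}

\begin{proof}
Consider a product of at most $m$ samples involving $e$ distinct time--sensor pairs. The variable $Y_t=p^{-e}\prod_iy_{t+k_i,s_i}$ is unbiased for the corresponding moment of $z$. We average it over the available $t$.

Each $z_{t,s}$ has $L^{2m}$ norm at most $B=C\Lambda\sqrt m$. Resample the residuals, noises, and masks of one time. By H\"older's inequality, $Y_t$ changes in $L^2$ by at most $2(B/p)^m$ if that time lies in the window. It changes by at most $2m(B/p)^m\bar a^k$ if that time precedes the window by $k$. These changes bound the martingale differences of $Y_t$ in the filtration of the driving variables (cf.~\cite{wu}). At a fixed lag, the differences are orthogonal over $t$. Summing over lags, the average has standard deviation at most $C(b+m)(B/p)^m/\sqrt T$.

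Apply Chebyshev's inequality and a union bound to the at most $m(Nb)^m$ moments. A cumulant is a sum of at most $m^m$ products of moments, with coefficients at most $m!$ and total order at most $m$. Passing to cumulants therefore multiplies errors that are below one by at most $(mB)^{Cm}$.
\end{proof}

Finally, we use the stability of simultaneous diagonalization~\cite[Thm.~2.3]{bcmv}, \cite{gvx} in the following form.

\begin{lemma}[Stable tensor decomposition]
\label{lem:jennrich}
There are an absolute constant $\kappa$ and a randomized algorithm with the following property. Let $\calT=\sum_{j\le N}\lambda_j\bphi_j^{\otimes3}$ and $\bm\Phi=[\bphi_1,\ldots,\bphi_N]$. Let $B\ge2$ bound the dimension, all $|\lambda_j|^{\pm1}$, $\norm{\bm\Phi}$, and $1/\sigma_{\min}(\bm\Phi)$. Given $N$ and a tensor entrywise within $B^{-\kappa}$ of $\calT$, the algorithm runs in time $B^{\kappa}$. With probability at least $1-1/B$, it returns the $N$ rank-one terms, in some order, each to within $1/B$.
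\end{lemma}

\section{Proof of Lemma~\ref{lem:iso}}
\label{app:iso}

Fix $j$ and $s$, and let $d=d_j$. Call $l\ne j$ a \emph{competitor} if $\dist(s,l)\le d$. If $d=0$ there are none, and we take $P_j=1$. Otherwise fix a shortest path from $s$ to $j$. Number its weights $w_1,\ldots,w_d$, starting at $j$. Let $\bxi^K$ denote the first $K$ coordinates of a profile.

\emph{Step 1: locality.} Let $K\le d$, and let $l$ be a competitor with $\dist(j,l)>3K$. A walk involves one of $w_1,\ldots,w_K$ only if it visits a node of the path at some distance $i\le K$ from $j$. Such a walk from $s$ to $l$ has length at least
\[
(d-i)+(\dist(j,l)-i)>d+K.
\]
Hence $\bxi^K(l)$ does not depend on $w_1,\ldots,w_K$.

\emph{Step 2: a nonzero Jacobian.} Write $a_i=h_{sj}(d+i)$. Let $J$ be the determinant with rows $(a_i,\partial_{w_1}a_i,\ldots,\partial_{w_K}a_i)$, $0\le i\le K$. Row reduction gives
\begin{equation}
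\det\frac{\partial\bxi^K(j)}{\partial(w_1,\ldots,w_K)}=\frac{J}{a_0^{K+1}}.
\label{eq:jac}
\end{equation}
The polynomial $J$ is homogeneous in $(\beta,\bw)$, has integer coefficients, and has degree at most $4DK$.

To see that $J\ne0$, set $\beta$ and all weights off the path to zero. The formula for the corner entry of the inverse of a tridiagonal matrix gives
\[
\sum_kh_{sj}(k)z^k=\frac{z^dw_1\cdots w_d}{\det(\bI+z\bL)} .
\]
Write the denominator as $1+\sum_iE_iz^i$. Then $\xi_i(j)$ is $-E_i$ plus a polynomial in $E_1,\ldots,E_{i-1}$. So it suffices to show that the Jacobian of $(E_1,\ldots,E_K)$ in $(w_1,\ldots,w_K)$ is a nonzero polynomial. For this we may also set $w_{K+1},\ldots,w_d$ to zero.

By the Cauchy--Binet formula, $E_i$ is a sum over all products of $i$ distinct weights. Every coefficient is positive, because the incidence vectors of a path are linearly independent. The lexicographically leading monomial of $E_i$ is thus $w_1\cdots w_i$. Distinct monomials in $E_1,\ldots,E_K$ then have distinct leading monomials, so the $E_i$ are algebraically independent. By the Jacobian criterion in characteristic zero, their Jacobian is nonzero.

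Lemma~\ref{lem:small}(a) now gives $|J|\ge J_0:=\Lambda^{-CDK}$, except with probability $\Lambda^{-6}$.

\emph{Step 3: one factor per shell.} For each power of two $K\le d$, consider the competitors with $3K<\dist(j,l)\le6K$. There are at most $\Delta^{6K}$ of them. The polynomials in $K$ variables of degree at most $\Delta^6$ in each variable form a space of dimension $(\Delta^6+1)^K>\Delta^{6K}$. So one of them, $Q_K$, vanishes at $\bxi^K(l)$ throughout the shell and has a largest coefficient of modulus one. Choose it by a fixed elimination rule. By Step~1, it is a measurable function of the weights other than $w_1,\ldots,w_K$.

Condition on those other weights. By Lemma~\ref{lem:small}(b), the set
\[
Z=\{\bm y\in[-\Lambda^D,\Lambda^D]^K:\ |Q_K(\bm y)|<(\theta/2)^{K\Delta^6}\}
\]
has volume at most $2K\Delta^6\theta(2\Lambda^D)^K$. For each $\bm y$, the equations $a_i=y_ia_0$, $1\le i\le K$, have degree at most $2D$. By B\'ezout's theorem they have at most $(2D)^K$ nonsingular solutions $(w_1,\ldots,w_K)$.

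For admissible weights $0<a_0\le1$, so the modulus of~\eqref{eq:jac} is at least $|J|$. The joint density of the $K$ weights is at most $\Lambda^K$. The area formula therefore bounds the conditional probability of $\{|J|\ge J_0,\ \bxi^K(j)\in Z\}$ by
\[
\Lambda^KJ_0^{-1}(2D)^K\operatorname{vol}(Z).
\]
This is at most $\Lambda^{-6}$ for $\theta=\Lambda^{-CDK}$ with $C$ large. (Jacobians are used for a related purpose in~\cite{bhaskara}.) Rescale $Q_K$ to unit $\ell^1$ norm, which costs a factor of at most $(\Delta^6+1)^K$. Except with probability $2\Lambda^{-6}$,
\begin{equation}
|Q_K(\bxi^K(j))|\ge\Lambda^{-CDK^2\Delta^6}.
\label{eq:shell}
\end{equation}

\emph{Step 4: nearby competitors.} There are at most $\Delta^3$ competitors with $\dist(j,l)\le3$. For each, use the factor $(y_1-\xi_1(l))/(1+|\xi_1(l)|)$. With $\delta=\dist(s,l)$, the difference $\xi_1(j)-\xi_1(l)$ has a denominator in $(0,1]$ and the numerator
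\[
h_{sj}(d+1)h_{sl}(\delta)-h_{sl}(\delta+1)h_{sj}(d).
\]
This is a homogeneous integer polynomial of degree at most $2D+1$.

To see that it is nonzero, keep only the weights of a shortest-path tree rooted at $s$. Then $\xi_1$ of a node is the sum of the diagonal entries of $\bA$ along its tree path. The path to $l$ avoids $j$, because $\delta\le d$ and $l\ne j$. So the weight of the last edge to $j$ has coefficient $-2$ in $\xi_1(j)$, and coefficient $0$ or $-1$ in $\xi_1(l)$. By Lemma~\ref{lem:small}(a), the factor has modulus at least $\Lambda^{-CD}$ at $\bxi(j)$, except with probability $\Lambda^{-6}$.

\emph{Step 5: the product.} Let $P_j$ be the product of all these factors. Every competitor is within distance $2d$ of $j$, so it is covered by Step~3 or Step~4. The degree of $P_j$ is at most $2D\Delta^6+\Delta^3<\ell$, and its $\ell^1$ norm is at most one. Multiplying~\eqref{eq:shell} over the dyadic $K\le D$, together with the bounds of Step~4, gives the stated lower bound. Over all $j$ there are at most $N(N+D)\le2\Lambda^2$ factors. The total failure probability is at most $4\Lambda^{-4}\le\Lambda^{-2}$. \hfill$\square$

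\section{Proof of Proposition~\ref{prop:sparse}}
\label{app:sparse}

Fix $i$ and $U$. Put $q=|U|$ and $n_l=(d_l-i-1)_+\le D$. Consider the matrix with entries $[\bA^{k+n_l}]_{sl}$, with rows $(s,k)$ for $s\in\calO$, $0\le k<W$, and columns $l\in U$. We first find parameters for which it has rank $q$.

Take a breadth-first forest rooted at $\calO$, and keep only the paths from $U$ to the roots. Each remaining tree has one sensor and at most $qD+1\le W$ nodes. Give each tree the weights of Lemma~\ref{lem:tree} multiplied by $t>0$. Set the other weights to zero and set $\beta=1$. The map $\bm x\mapsto([\bA^k\bm x]_s)_{s,k}$ is then injective on vectors supported on these trees. The vectors $\bA^{n_l}\bm e_l$, $l\in U$, are supported there. They tend to distinct coordinate vectors as $t\to0$, so they are independent for small $t$. The rank is therefore $q$.

Hence some $q\times q$ minor is a nonzero integer polynomial in $(\beta,\bw)$. It is homogeneous, since the degree of each entry is a row term plus a column term. Its degree is at most $q(W+D)\le CD\Delta^2$. Apply Lemma~\ref{lem:small}(a) with $\theta=\Lambda^{-C\Delta}$, and take a union bound over $(i,U)$. With probability at least $1-\Lambda^{-2}$, all the chosen minors have modulus at least $\Lambda^{-CD\Delta^3}$.

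A $q\times q$ matrix with entries in $[-1,1]$ has $\sigma_{\min}\ge|\det|/q^{q-1}$. Adding rows cannot decrease $\sigma_{\min}$. Dividing the columns by $\nu_l\le\Lambda$ costs at most a factor $\Lambda$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We work on the events of Lemmas~\ref{lem:iso}, \ref{lem:sample}, and~\ref{lem:jennrich} and Proposition~\ref{prop:sparse}. Together they fail with probability at most $4\Lambda^{-2}\le1/\Lambda$. The constants are chosen in the order $C_2,C_3,C_4$, and $T$ is chosen last.

\emph{Step 1: accuracy needed for the graph.} Suppose that all $\bar\bu_j$, and the covariances in~\eqref{eq:cov}, are known entrywise to within $\eta=e^{-C_2H}$. The covariances come from those of $z$ by subtracting $\sigma_v^2\bI$ at lag zero. For large $C_2$, the separation in Theorem~\ref{thm:lift} makes the sensor labels correct.

Suppose that all depths up to $i$ are correctly assigned, and let $d_j=i$. The true coefficients in~\eqref{eq:sparse} have modulus at most $\Lambda^{D+1}$. They leave a residual of norm at most $\eta\Lambda^{CD}$ in the perturbed system, and the least-squares solution does no worse. The difference of the two coefficient vectors has at most $2\Delta+2$ nonzero entries. For large $C_2$, the perturbed columns satisfy Proposition~\ref{prop:sparse} with half the bound. Therefore
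\[
\max_l|\widehat\alpha_{lj}-\alpha_{lj}|\le\eta\Lambda^{CD\Delta^3}.
\]
For $l\ne j$, the coefficient $\alpha_{lj}$ is zero off the edges and at least $\Lambda^{-D-2}$ on them. So for large $C_2$ the neighbors of $j$ are found exactly, and so are the nodes of depth $i+1$. Only integer depths pass from one stage to the next, so errors do not accumulate. By induction the graph is correct. Increasing $C_2$ if necessary gives $|\widehat w_{lj}-w_{lj}|\le1/\Lambda$.

\emph{Step 2: choice of $\zeta$.} By Theorems~\ref{thm:tensor} and~\ref{thm:lift}, for large $C_3$ the matrix $\bm\Phi=[\bphi_j]$ has $\sigma_{\min}(\bm\Phi)\ge e^{-C_1H}/2$ and $\norm{\bm\Phi}\le e^{CH}$. The entries of $\bff_j(d_j)$ with all lags zero sum to $\nu_j^\ell\ge\Lambda^{-D\ell}$. For large $C_3$, the corresponding sum for $\bphi_j$ is at least half of this. The readout of $\bphi_j^{\otimes3}$ is then within $\zeta e^{CH}$ of $\bar\bu_j$. Fix $C_3$ so that this is at most $\eta/2$.

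\emph{Step 3: choice of the order.} For even $m\ge4$, the $m$th cumulant of $z_{0,s}$ is $c_m\sum_{j,k}h_{sj}(k)^m$. The sum lies in $[1,(1-\bar a^2)^{-1}]$. If the estimation errors are at most $1/4$, Lemma~\ref{lem:cum} shows that the selected order has $|c_m|\ge(1-\bar a^2)/2$. Also $m\le CH$ and $|c_m|\le(Cm)^{Cm}$. The integer $g$ is positive and even, and $\bar a^g\le\zeta^4$. Theorem~\ref{thm:tensor} applies and gives $\omega_j\ge\exp(-CDH\log\Lambda)$.

\emph{Step 4: decomposition.} By Steps 2 and 3, some $B=\exp(CDH\log\Lambda)$ bounds all the quantities in Lemma~\ref{lem:jennrich} for the tensor~\eqref{eq:cp}. We may assume that it also bounds $\Lambda^2$, $1/\eta$, the number of tensor entries, the entries of the readouts, and the reciprocals of their denominators.

The unfolding of $\calT$ has rank $N$. Its least nonzero singular value is at least $|c_m|\min_j\omega_j\,\sigma_{\min}(\bm\Phi)^3\ge B^{-4}$. If $\calT$ is known entrywise to within $B^{-6}$, thresholding at $B^{-4}/2$ gives $N$. Now apply Lemma~\ref{lem:jennrich} with $B^5$ in place of $B$. Errors of $B^{-5}$ in the rank-one terms change their readouts by at most $4B^{-2}\le\eta/2$. It therefore suffices to know $\calT$ entrywise to within $B^{-\kappa'}$, for an absolute constant $\kappa'$.

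\emph{Step 5: truncation and sampling.} Since $\zeta^n\le\exp(-C_3C_4DH\log\Lambda)$, a large $C_4$ makes the truncation error at most $B^{-\kappa'}/2$. Each entry of $\calT_n$ is a linear combination of cumulants whose coefficients have total modulus at most
\[
N(2n+1)^3\zeta^{-3n}\le\exp(CDH\log\Lambda).
\]
In Lemma~\ref{lem:sample} the order is at most $CH$ and the window length is at most $\Lambda^C$, so $Q\le\exp(CH\log\Lambda)$. Thus $T=\exp(CDH\log\Lambda)$ meets all the accuracy requirements. This is~\eqref{eq:T}. Cumulant estimation, tensor decomposition, and the search over $N^{O(\Delta)}$ supports obey the same bound after enlarging $C$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Masks can only lose information, so take $p=1$. Constants here depend on $(\bar a,\rho,\sigma_v)$. For coupled random vectors $\bm X,\bm X'$ and independent noise $\bm v\sim\mathcal N(\bm0,\sigma_v^2\bI)$,
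\begin{equation}
\TV(\bm X+\bm v,\bm X'+\bm v)\le\E\norm{\bm X-\bm X'}/\sigma_v .
\label{eq:shift}
\end{equation}

\emph{(a)} Choose an edge $e$ at a node of depth $D$, and condition on all other weights. Both ends of $e$ have depth at least $D-1$, so $\bA^k\bm e_s$ does not depend on $w_e$ for $k<D$. Drive two systems that differ only in $w_e$ with the same residuals. By~\eqref{eq:shift}, their records are within $C\sqrt T\bar a^D\le1/4$ in total variation.

A successful estimator finds the total edge weight, and hence $w_e$, to within $1/(8\varphi)$. If the record is generated with a fixed reference value in place of $w_e$, this has probability at most $1/4$. The true success probability is therefore at most $1/2$.

\emph{A counting principle.} There are $\exp((3/2+o(1))N\log N)$ labeled cubic graphs~\cite{bollobas}. Each isomorphism class thus has probability at most $\exp(-(1/2+o(1))N\log N)$. Suppose that the weighted graphs can be split into at most $\exp(\frac14N\log N)$ groups, within each of which the record laws are uniformly $o(1)$ apart in total variation. Replacing each law by that of a representative of its group changes the success probability by $o(1)$. After the replacement, that probability is at most the number of groups times the largest probability of an isomorphism class. This tends to zero.

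\emph{(b)} Let $P=\lfloor(\log N)^2/40\rfloor$, $R=\lfloor\frac14\log_2N\rfloor$, and $T\le\bar a^{-P/4}$. Call a node \emph{near} if its depth is at most $R$, and \emph{far} otherwise. There are at most $3N^{1/4}$ near nodes. Truncate all impulse responses after lag $P$, and round those of the near nodes to multiples of $\bar a^P$. By~\eqref{eq:shift}, this changes the record law by at most $C\sqrt{TNP}\,\bar a^P=o(1)$.

At each emission time, the far nodes contribute an independent, time-shifted copy of the vector
\[
\bm X=\Big(\sum_{j\text{ far}}r_{0,j}h_{sj}(k)\Big)_{R<k\le P}.
\]
For a multi-index $\gamma$, let $q=\sum_k\gamma_k$ and $\langle\gamma\rangle=\sum_kk\gamma_k$. Sub-Gaussianity and H\"older's inequality give
\begin{equation}
\E|\bm X^\gamma|\le(Cq)^{q/2}\bar a^{\langle\gamma\rangle}.
\label{eq:mom}
\end{equation}
The indices with $\langle\gamma\rangle\le P$ correspond to integer partitions. Their number is at most $(P+1)e^{\pi\sqrt{2P/3}}\le\sqrt N$ for large $N$. For these indices, $q\le P/R$ and the right side of~\eqref{eq:mom} is at most one.

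Group the weighted graphs by their list of rounded near responses, and by the moments $\E\bm X^\gamma$ with $\langle\gamma\rangle\le P$, rounded down to multiples of $\bar a^P$. There are $\exp(O(\sqrt N\log^2N))$ groups.

Let $\bm X,\bm X'$ come from the same group. We compare them through their moments, as in~\cite{wuyang}. Expansion in Hermite polynomials and the Cauchy--Schwarz inequality give
\begin{equation}
4\TV(\bm X+\bm v,\bm X'+\bm v)^2\le\sum_\gamma\frac{(\E\bm X^\gamma-\E\bm X'^\gamma)^2}{\gamma!\,\sigma_v^{2q}} .
\label{eq:hermite}
\end{equation}
By the multinomial theorem, for large $N$,
\[
\sum_\gamma\frac{(Cq)^q\bar a^{\langle\gamma\rangle}}{\gamma!\,\sigma_v^{2q}}
\le\sum_{q\ge0}\frac{(Cq)^q}{q!\,\sigma_v^{2q}}\Big(\sum_{k>R}\bar a^k\Big)^q\le2 .
\]
Together with~\eqref{eq:mom}, this shows that both densities relative to the law of $\bm v$ are square integrable, which justifies the expansion. It also bounds the terms of~\eqref{eq:hermite} with $\langle\gamma\rangle>P$ by $8\bar a^P$ in total. The other terms total at most $\sqrt N e^{O(P/R)}\bar a^{2P}\le\bar a^P$. The total variation distance is therefore at most $2\bar a^{P/2}$.

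Replace the far contributions of the at most $T+P$ relevant emission times one by one. All other contributions are independent additive terms, and restricting to the observed times cannot increase total variation. The two record laws thus differ by at most $2(T+P)\bar a^{P/2}+o(1)=o(1)$. The counting principle proves (b).

\emph{(c)} The record is now a centered stationary Gaussian sequence, and its autocovariance at lag $k$ has modulus at most $C\bar a^k$. Let $P=\lfloor c'\sqrt{N\log N}\rfloor$. Group the weighted graphs by their autocovariances at lags $0,\ldots,P$, rounded down to multiples of $\bar a^P$. For small $c'$ there are at most $(C\bar a^{-P})^{P+1}\le\exp(\frac14N\log N)$ groups.

Within a group, the $T\times T$ covariance matrices differ by at most $CT\bar a^P$ in Frobenius norm, and both are at least $\sigma_v^2\bI$. For $T\le\bar a^{-P/2}$, the Kullback--Leibler divergence between the two laws is $O(T^2\bar a^{2P})=o(1)$. Pinsker's inequality and the counting principle prove (c). \hfill$\square$

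\end{document}
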